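# Learning with Soft Cascades: A Dimension-Free Contraction Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study *soft cascades*, that is, deep cascades whose node questions return probabilities and may be shared among any number of nodes. We prove that the empirical Rademacher complexity of a soft cascade is at most a universal constant times the sum of the complexities of its question and leaf families. Each question is counted once, and the constant does not depend on the depth, the size or the shape of the cascade, or on the sample. The result follows from a new contraction inequality for functions of $k$ variables. It holds for all bounded multilinear functions on the cube and for all bounded functions with entrywise bounded Hessian, and it removes the factor $\sqrt k$ that known vector-contraction inequalities incur for them. We also show that no smaller order of smoothness suffices.

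**Keywords:** decision trees, learning theory, Rademacher complexity, contraction inequalities.

## 1 Introduction

Deep cascades, introduced by DeSalvo, Mohri and Syed [3], are decision trees whose node questions and leaf predictors come from rich families. Their explicit guarantees rest on lemmas that bound the Rademacher complexity of a product of two families by a multiple of the sum of their complexities. The multiple is $1$ for binary-valued families, and $3/2$ or $2$ for real-valued ones. In [3] only the leaves are real-valued, so this loss is incurred once.

In many tree models the questions are real-valued too: a question gives the probability of moving to the right child. This is so in hierarchical mixtures of experts [7] and in differentiable oblivious trees [18], where one question serves a whole level. The losses of the product lemmas then compound with depth, and a shared question is charged at every occurrence. Does a soft question really cost more than a hard one, or can each question be charged just once, for its own complexity?

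We show that one charge suffices, up to a universal constant. The output of a soft cascade is a bounded multilinear function $\phi$ of the values of its questions and leaf predictors. We prove that every such function satisfies
$$\widehat{\mathfrak R}_S\big(\phi(G_1,\dots,G_k)\big)\le C\sum_{j=1}^k\widehat{\mathfrak R}_S(G_j).\tag{1}$$
The same holds for every bounded $\phi$ on $\mathbb R^k$ whose second partial derivatives are each bounded by one. Thus (1) is a multivariate form of the Ledoux–Talagrand contraction principle [10] in which the number of variables does not enter the constant.

The closest earlier result is Maurer's vector-contraction inequality [14]. It gives (1) with $C$ replaced by $\sqrt2$ times the Euclidean Lipschitz constant of $\phi$. That constant is $\sqrt k$ already for the product $z_1\cdots z_k$, which describes a single path of a cascade. Foster and Rakhlin [5] treated $\ell_p$-Lipschitz functions. For $p=1$ and families of equal complexity, their bound also has an extra $\sqrt k$, together with logarithmic factors and worst-case complexities. The inequality of Zatarain-Vera [24] replaces Rademacher variables by heavy-tailed stable ones. The chain rules of [2, 13] again use Euclidean Lipschitz constants, and iterating vector contraction along a tree costs a factor per level [8]. Proposition 1 below shows that, if only the first partial derivatives are bounded, the factor $\sqrt k$ cannot be removed.

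Our proof uses the Bernoulli theorem [1], the majorizing measure theorem [21], and Fernique's functional of a distribution [4], recently studied with information-theoretic tools in [11, 12]. It also borrows ideas from Maurey's sampling method [17], the pinning argument of [16], the theorem of Hsu and Robbins [6], and monotone shifts of Gaussian measure [22].

Section 2 defines soft cascades and states the known results we need. Section 3 presents the contraction inequality, the resulting learning guarantees, and lower bounds. Section 4 develops tools for Gaussian couplings, and Section 5 proves the inequality.

## 2 Preliminaries

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be drawn i.i.d. from a distribution over $\mathcal X\times\{-1,+1\}$. For a family $G$ of real functions on $\mathcal X$, let $\widehat{\mathfrak R}_S(G)=\frac1m\mathbb E\sup_{g\in G}\sum_i\sigma_ig(x_i)$, where the $\sigma_i$ are independent uniform signs.

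A *soft cascade* with $d$ questions and $l$ leaves is given by

- a *diagram* $\mathsf L\colon\{0,1\}^d\to[1,l]$, which is an arbitrary map from answers to leaves;
- *questions* $q_j\colon\mathcal X\to[0,1]$, with $q_j\in Q_j$;
- *leaf predictors* $h_\ell\colon\mathcal X\to[-1,+1]$, with $h_\ell\in H_\ell$.

On input $x$, the answers are independent Bernoulli variables with means $q_j(x)$. Let $\mathsf s(x,\ell)$ be the probability that they lead to leaf $\ell$. The cascade computes
$$f(x)=\sum_{\ell=1}^l\mathsf s(x,\ell)h_\ell(x).$$
For a tree or an acyclic graph in which no path repeats a question, this is the usual soft routing rule. For a tree with binary-valued questions, it is the model of [3].

We denote by $\mathcal T$ the family of these functions for a fixed diagram and fixed families. Predicting $+1$ with probability $(1+f(x))/2$ has error $R(f)=\mathbb E[1-yf(x)]/2$, with empirical version $\widehat R_S(f)$. The expected number of sample points that reach leaf $\ell$ and are classified correctly is $m_\ell^+=\sum_i\mathsf s(x_i,\ell)(1+y_ih_\ell(x_i))/2$.

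The letters $C,c$ denote positive universal constants, and $A\lesssim B$ means $A\le CB$. We write $\|\cdot\|$ for the Euclidean norm, $[z]_\eta$ for the projection of $z$ onto $[-\eta,\eta]$, and $\mathsf H,\mathsf I$ for entropy and mutual information in nats. For finite $T\subset\mathbb R^m$ and a standard Gaussian vector $g$, let
$$b(T)=\mathbb E\max_{t\in T}\langle\sigma,t\rangle,\qquad w(T)=\mathbb E\max_{t\in T}\langle g,t\rangle .$$
Recall that $b(T)\lesssim w(T)$. We use the following results.

**(K1)** *Bernoulli theorem* [1]. There are sets with $T\subseteq T'+T''$, $w(T')\lesssim b(T)$ and $\sup_{t\in T''}\|t\|_1\lesssim b(T)$.

**(K2)** *Majorizing measures* [21]. There are nested partitions $\mathcal A_n$ of $T$ with $|\mathcal A_0|=1$, $|\mathcal A_n|\le2^{2^n}$ and $\sum_{n\ge0}2^{n/2}\operatorname{diam}A_n(t)\le C_0w(T)$ for all $t\in T$. Here $A_n(t)$ is the cell containing $t$, and $C_0$ is universal.

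**(K3)** *Transportation inequality* [20], applied conditionally. If $\mathsf I(g;Z)<\infty$, there is a function $g'$ of $(g,Z)$ that is standard Gaussian, is independent of $Z$, and satisfies $\mathbb E\|g-g'\|^2\le2\mathsf I(g;Z)$.

**(K4)** *Sudakov–Fernique inequality with offsets* [23]. If $\|X_o-X_{o'}\|\le\|X'_o-X'_{o'}\|$ for all $o,o'$ in a finite set, then for all real numbers $\gamma_o$,
$$\mathbb E\max_o(\langle g,X_o\rangle-\gamma_o)\le\mathbb E\max_o(\langle g,X'_o\rangle-\gamma_o).$$

**(K5)** *Poisson Poincaré inequality* [9]. If $N$ has independent Poisson coordinates with means $\nu_p$ and $\psi(N)$ is square integrable, then $\operatorname{Var}\psi(N)\le\sum_p\nu_p\mathbb E(\psi(N+e_p)-\psi(N))^2$.

## 3 Data-dependent Learning Guarantees

### 3.1 A contraction inequality

The following is our main result. It is the form of (1) in which the function may vary with the sample point.

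**Theorem 1.** *Let $\phi_1,\dots,\phi_m\colon\mathbb R^k\to\mathbb R$ and an interval $\mathcal I$ satisfy one of the following conditions.*

- **(M)** *$\mathcal I=[0,1]$, and each $\phi_i$ is affine in each variable, with $|\phi_i|\le1$ on $\mathcal I^k$.*
- **(S)** *$\mathcal I=\mathbb R$, and each $\phi_i$ is $C^2$, with $|\phi_i|\le1$ and $|\partial_j\partial_{j'}\phi_i|\le1$ for all $j,j'$.*

*Then, for all families $G_1,\dots,G_k$ of functions from $\mathcal X$ to $\mathcal I$ and every sample $S$,*
$$\frac1m\mathbb E\sup_{g_1\in G_1,\dots,g_k\in G_k}\sum_{i=1}^m\sigma_i\phi_i\big(g_1(x_i),\dots,g_k(x_i)\big)\le C\sum_{j=1}^k\widehat{\mathfrak R}_S(G_j).\tag{2}$$

The proof is in Section 5. By rescaling, the bounds $|\phi_i|\le B_0$ and $|\partial_j\partial_{j'}\phi_i|\le B_2$ give (2) with constant $C\sqrt{B_0B_2}$.

### 3.2 Guarantees for soft cascades

In its simplest form, our guarantee states that with high probability, for all $f\in\mathcal T$,
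$$R(f)\le\widehat R_S(f)+C\sum_{j=1}^d\widehat{\mathfrak R}_S(Q_j)+\sum_{\ell=1}^l\min\Big(C\widehat{\mathfrak R}_S(H_\ell),\frac{m_\ell^+}m\Big)+O\Big(\sqrt{\tfrac lm}\Big).$$
So the balance found in [3] between the complexity of a leaf and its fraction of correctly classified points persists with soft and shared questions. For the full statement, given a set of leaves $\mathcal K$, let $\mathcal J(\mathcal K)$ be the set of $j$ such that some indicator $1_{\mathsf L(\cdot)=\ell}$ with $\ell\in\mathcal K$ depends on the $j$th answer.

**Theorem 2.** *For every diagram, $\widehat{\mathfrak R}_S(\mathcal T)\lesssim\sum_j\widehat{\mathfrak R}_S(Q_j)+\sum_\ell\widehat{\mathfrak R}_S(H_\ell)$. Moreover, with probability at least $1-\delta$, all $f\in\mathcal T$ and all $\mathcal K\subseteq[1,l]$ satisfy*
$$R(f)\le\widehat R_S(f)+C\sum_{j\in\mathcal J(\mathcal K)}\widehat{\mathfrak R}_S(Q_j)+C\sum_{\ell\in\mathcal K}\widehat{\mathfrak R}_S(H_\ell)+\sum_{\ell\notin\mathcal K}\frac{m^+_\ell}m+3\sqrt{\frac{\log(2^{l+1}/\delta)}{2m}}.$$

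*Proof.* The value $f(x)$ is a function of type (M) of the numbers $q_j(x)$ and $(1+h_\ell(x))/2$. This gives the first claim.

For fixed $\mathcal K$, consider the loss $1-\sum_{\ell\in\mathcal K}\mathsf s(x,\ell)(1+yh_\ell(x))/2\in[0,1]$. Its expectation is at least $R(f)$, and its empirical mean is $\widehat R_S(f)+\sum_{\ell\notin\mathcal K}m_\ell^+/m$. At each sample point it is a function of type (M) of the variables indexed by $\mathcal J(\mathcal K)$ and $\mathcal K$. Apply the standard Rademacher bound [15, Theorem 3.3], Theorem 1, and a union bound over $\mathcal K$. □

### 3.3 Lower bounds

The sum in (2) cannot be reduced. If the families have disjoint supports and $\phi_i(z)=1-\prod_j(1-z_j)$, the left-hand side equals $\sum_j\widehat{\mathfrak R}_S(G_j)$.

Nor can Theorem 2 be obtained by rounding soft questions to hard ones. If $q(x_i)=i^{-1/2}$, then $m\widehat{\mathfrak R}_S(\{0,q\})\lesssim\sqrt{1+\log m}$. Any random indicator $1_A$ with mean $q$ has
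$$m\,\mathbb E\widehat{\mathfrak R}_S(\{0,1_A\})\gtrsim\mathbb E\sqrt{|A|}\gtrsim\mathbb E\sum_{i\in A}i^{-1/2}\ge\log m .$$

Finally, two derivatives are exactly what (S) needs.

**Proposition 1.** *Let $k\ge8$ and $\alpha\in[0,1]$. Suppose that the Hessian condition in (S) is replaced by $|\partial_j\phi_i|\le1$ and $|\partial_j\phi_i(z)-\partial_j\phi_i(z')|\le\|z-z'\|_1^\alpha$. Then the constant in (2) must be at least $c\,k^{\frac1{1+\alpha}-\frac12}$.*

*Proof.* Let $m=\lfloor k/8\rfloor$ and $\epsilon=k^{-1/(1+\alpha)}$. By Hoeffding's inequality and greedy selection, there are words $v^\sigma\in\{0,1\}^k$, indexed by $\sigma\in\{\pm1\}^m$, at mutual Hamming distances at least $k/4$. Fix a smooth $[0,1]$-valued function $\psi$ with $\psi(0)=1$ that vanishes on $[1/10,\infty)$, and set
$$\phi_i(z)=\sum_\sigma\sigma_i\,\psi\Big(\frac1k\sum_j\sin^2\big(\tfrac\pi2(z_j/\epsilon-v_j^\sigma)\big)\Big).$$
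The arguments of $\psi$ for two different words add up to at least $1/4$, so locally at most one term is nonzero. Hence $|\phi_i|\le1$, $|\partial_j\phi_i|\lesssim1/(k\epsilon)$ and $|\partial_j\partial_{j'}\phi_i|\lesssim1/(k\epsilon^2)$. Since $k\epsilon^{1+\alpha}=1$, the functions $c\phi_i$ satisfy the hypotheses.

Let each $G_j$ consist of the constants $0$ and $\epsilon$. As $\phi_i(\epsilon v^\sigma)=\sigma_i$, the left-hand side of (2) equals $c$, while $\sum_j\widehat{\mathfrak R}_S(G_j)\le k\epsilon/\sqrt m\lesssim\epsilon\sqrt k$. □

Taking $\epsilon=1$ and the functions $ck\phi_i$ shows that boundedness is needed too, and that the factor $\sqrt{B_0B_2}$ has the right order.

## 4 Gaussian Couplings

In this section, random vectors other than Gaussian ones are functions of an outcome $o$ with finitely many values. Fernique's functional is
$$\mathcal W(X)=\max\mathbb E\langle g,X\rangle,$$
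where the maximum is over all couplings of $o$ with a standard Gaussian vector $g$. We write $\mathcal W(X\mid Z)$ for its average over the conditional laws given $Z$. The functional is translation invariant, and it is subadditive under sums and under concatenation.

By Kantorovich duality,
$$\mathcal W(X)=\min_\gamma\Big\{\mathbb E\max_{o'}\big(\langle g,X_{o'}\rangle-\gamma_{o'}\big)+\mathbb E\gamma_o\Big\},\tag{3}$$
and in an optimal coupling $o$ attains the inner maximum almost surely. By (3) and (K4), $\mathcal W$ does not increase when all distances between outcomes decrease.

The first lemma is a standard selection bound, in the style of [19].

**Lemma 1.** *Let $Z$ take finitely many values. If $\mathbb Ee^{A_z}\le1$ for all $z$, then $\mathbb EA_Z\le\mathsf H(Z)$. If $\mathbb Ee^{\lambda A_z-\lambda^2B_z/2}\le1$ for all $z$ and $\lambda>0$, with $B_z\ge 0$, then $\mathbb EA_Z\le\sqrt{2\mathsf H(Z)\mathbb EB_Z}$.*

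*Proof.* If $\pi$ is the law of $Z$, then $\mathbb E[\pi(Z)e^{A_Z}]\le\sum_z\pi(z)\mathbb Ee^{A_z}\le1$. Apply Jensen's inequality. The second claim follows by optimizing over $\lambda$. □

**Lemma 2.** *(a) For discrete $Z$, $\mathcal W(X)\le\mathcal W(X\mid Z)+\sqrt{2\mathsf I(X;Z)\mathbb E\|X\|^2}$. In particular, $\mathcal W(X)\le\sqrt{2\mathsf H(X)\mathbb E\|X\|^2}$.*

*(b) If $X$ is a function of $Z$, then $\mathcal W(X)+\mathcal W(X'\mid Z)\le\mathcal W(X+X')+\sqrt{2\mathsf H(Z)\mathbb E\|X'\|^2}$.*

*Proof.* (a) Take $g$ optimal for $X$ and conditionally independent of $Z$ given $X$, so that $\mathsf I(g;Z)\le\mathsf I(X;Z)$. The vector $g'$ of (K3) satisfies $\mathbb E\langle g',X\rangle\le\mathcal W(X\mid Z)$. Bound $\mathbb E\langle g-g',X\rangle$ by Cauchy–Schwarz.

(b) Couple $g$ with $Z$ optimally for $X$, and take $g'$ from (K3). Conditionally on $Z$, couple $X'$ optimally with $g'$. Then
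$$\mathbb E\langle g,X+X'\rangle=\mathcal W(X)+\mathcal W(X'\mid Z)+\mathbb E\langle g-g',X'\rangle,$$
and Cauchy–Schwarz applies again. □

In the next three lemmas, $(t_p)$ is a finite collection of random variables, and $P_0,\dots,P_{\bar s}$ are *nested*, meaning that each is a function of the next. Lemmas 3 and 4 bound sums with random coefficients. Both pay for the entropy of each $t_p$ only once.

**Lemma 3.** *Let $O_s=\sum_py_{p,s}(P_s,t_p)-\gamma_s(P_s)\in\mathbb R^m$ for deterministic maps $y_{p,s}$ and $\gamma_s$. Then*
$$\mathcal W\big((O_s)_s\big)\le\sum_p\sqrt{2\mathsf H(t_p)\,\mathbb E\textstyle\sum_s\|y_{p,s}\|^2}+\sum_s\sqrt{2\mathsf H(P_s)\mathbb E\|O_s\|^2}.$$

*Proof.* Take any coupling with a Gaussian vector $(g_s)_s$. Since $\mathsf I(g_s;g_{<s},P_s)\le\mathsf H(P_s)$, (K3) gives a standard Gaussian $g_s'$ that is a function of $(g_{\le s},P_s)$, is independent of $(g_{<s},P_s)$, and satisfies $\mathbb E\|g_s-g_s'\|^2\le2\mathsf H(P_s)$. Replacing each $g_s$ by $g'_s$ costs at most the second sum, and $\mathbb E\langle g_s',\gamma_s(P_s)\rangle=0$.

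For each fixed value $t$, successive conditioning gives
$$\mathbb E\exp\sum_s\Big(\lambda\langle g_s',y_{p,s}(P_s,t)\rangle-\tfrac{\lambda^2}2\|y_{p,s}(P_s,t)\|^2\Big)=1.$$
Lemma 1 with $Z=t_p$ gives the first sum. □

**Lemma 4.** *Let $\chi=(\chi_v)$ be a random $\{0,1\}$-vector, let each $y_{p,v}$ be a real function of $t_p$, and let $\eta>0$. Put $L_v=\sum_py_{p,v}$, $\mu_v=\sum_p|y_{p,v}|$ and $U_v=\chi_ve^{-\mu_v/\eta}(\eta,L_v)\in\mathbb R^2$. Then*
$$\mathcal W(U)\le\eta\,\mathcal W(\chi)+2\sum_p\sqrt{\mathsf H(t_p)\,\mathbb E\textstyle\sum_v\chi_vy_{p,v}^2}.$$

*Proof.* For $\vartheta\in[0,1]$, let $U_v^\vartheta=\chi_ve^{-\vartheta\mu_v/\eta}(\eta,\vartheta L_v)$. Then $\frac d{d\vartheta}U^\vartheta=-\sum_pA_pU^\vartheta$, where $A_p$ is block diagonal with blocks
$$\frac1\eta\begin{pmatrix}|y_{p,v}|&0\\-y_{p,v}&|y_{p,v}|\end{pmatrix}.$$
The matrix $A_p$ is a function of $t_p$, and $\langle A_pz,z\rangle\ge0$ for all $z$. Since $e^{-u}(1+u)\le1$, we also have $\|A_pU^\vartheta\|^2\le2\sum_v\chi_vy_{p,v}^2$.

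The map $\vartheta\mapsto\mathcal W(U^\vartheta)$ is Lipschitz. Where it is differentiable, its derivative is $-\sum_p\mathbb E\langle g,A_pU^\vartheta\rangle$ for an optimal coupling. By (3), in this coupling $U^\vartheta=\nabla\Psi(g)$ almost surely, where $\Psi$ is a maximum of finitely many affine functions.

Fix a possible value $A$ of $A_p$ and $\lambda>0$. The map $z\mapsto z+\lambda A\nabla\Psi(z)$ is a translation on each open cell on which $\Psi$ is affine. If $z,z'$ lie in different open cells, then $\langle z-z',\nabla\Psi(z)-\nabla\Psi(z')\rangle>0$. The positivity of $A$ then shows that their images differ. The translated cells are therefore disjoint, and their Gaussian measures add up to at most one:
$$\mathbb E\exp\Big(-\lambda\langle g,A\nabla\Psi(g)\rangle-\tfrac{\lambda^2}2\|A\nabla\Psi(g)\|^2\Big)\le1.$$
Lemma 1 with $Z=t_p$ now bounds the $p$th term of the derivative. Integrate over $\vartheta$. □

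**Lemma 5.** *Let $P_0$ be constant and let $F$ be a function of $P_{\bar s}$. Let $V$ be a random vector and $\mathsf e_s=\|F-\Gamma_s(P_s,V)\|$, where each $\Gamma_s$ is $C$-Lipschitz in its second argument. Then*
$$\mathcal W(F)\lesssim\mathcal W(V)+\sum_{s<\bar s}\sqrt{(1+\mathsf H(P_{s+1}))\,\mathbb E\mathsf e_s^2}.$$

*Proof.* Let $Z_s$ be $\mathsf e_s$ times the unit vector indexed by the value of $P_{s+1}$. Consider two outcomes with $F\ne F'$, and let $s$ be the last index at which they have the same $P_s$. Then
$$\|F-F'\|\le C\|V-V'\|+\mathsf e_s+\mathsf e_s'\lesssim\|V-V'\|+\|Z_s-Z_s'\|.$$
Hence $\mathcal W(F)\lesssim\mathcal W(V)+\sum_s\mathcal W(Z_s)$. In any coupling, Lemma 1 with $A_z=g_z^2/4-\log\sqrt2$ gives $\mathbb Eg_{P_{s+1}}^2\lesssim1+\mathsf H(P_{s+1})$. Cauchy–Schwarz then bounds $\mathcal W(Z_s)$. □

The last lemma re-indexes the partitions of (K2).

**Lemma 6.** *Let $X$ take values in a finite set $T$ with $w(T)>0$, and let $\tau_s=2^s/w(T)$. There are nested partitions of $T$, trivial for $s=0$ and into singletons for large $s$, whose cells $P_s\ni X$ satisfy*
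$$\sum_{s\ge0}\Big(\frac{1+\mathsf H(P_s)}{\tau_s}+\tau_s\,\mathbb E(\operatorname{diam}P_s)^2\Big)\lesssim w(T).\tag{4}$$

*Proof.* Let $n_s(t)$ be the least $n$ with $\tau_s\operatorname{diam}A_n(t)\le C_02^{n/2}$. The sets $A_{n_s(t)}(t)$ form nested partitions, which are trivial for $s=0$ and eventually consist of singletons. Giving each cell of $\mathcal A_n$ the weight $2^{-n-1-2^n}$ shows that $1+\mathsf H(P_s)\lesssim\mathbb E2^{n_s(X)}$.

Fix $t$ and sum over the $s$ with $n_s(t)=n$. The terms $\tau_s(\operatorname{diam}A_n(t))^2$ add up to $\lesssim2^{n/2}\operatorname{diam}A_n(t)$. By minimality of $n$, the terms $2^n/\tau_s$ add up to $\lesssim2^{n/2}\operatorname{diam}A_{n-1}(t)$ if $n\ge1$. They add up to at most $2w(T)$ if $n=0$. Now sum over $n$. □

## 5 Proof of the Contraction Inequality

We cut each family into pieces and sample the pieces at random, at geometrically increasing rates. The samples give estimates of the gradient of each $\phi_i$, and so allow us to linearize it. They carry too much entropy to be paid for directly. Section 5.2 removes this entropy by a conditioning that nearly preserves the quantity to be bounded. Section 5.3 constructs the linearization, and Section 5.4 bounds it with Lemmas 3 and 4.

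### 5.1 Pieces and samples

Since there are finitely many sign vectors, we may assume that the sets $T_j=\{(g(x_i))_i:g\in G_j\}$ are finite. Under both (M) and (S), $|\partial_j\phi_i|\le2$ on $\mathcal I^k$; for (S) this follows from Taylor's formula with step $2$.

Apply (K1) to $T_j$ and replace each of its points by its component in $T_j'$, projected onto $\mathcal I^m$. Each point moves by $\lesssim b(T_j)$ in $\ell_1$, so the sum inside the supremum in (2) changes by $\lesssim\sum_jb(T_j)$. By (K4), the projection does not increase $w(T_j')$. It therefore suffices to prove, for finite sets $T_j\subset\mathcal I^m$, that
$$M:=w\Big(\big\{(\phi_i(a_{1,i},\dots,a_{k,i}))_{i\le m}:a_j\in T_j\big\}\Big)\lesssim W:=\sum_jw(T_j).\tag{5}$$

Assume $M>0$. Let $a=(a_1,\dots,a_k)$ be the random maximizer in the definition of $M$, and let $F\in[-1,1]^m$ be its image. Then $\mathcal W(F)=M$. Apply Lemma 6 to $F$. From now on, $\tau_s=2^s/M$ and $P_s$ refer to this application, and $\bar F_s$ is a fixed representative of the cell $P_s$.

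Apply Lemma 6 also to each $a_j$ with $|T_j|>1$. For $p=(j,s)$, let the *piece* $t_p\in\mathbb R^m$ be the difference between the representatives of the cells of $a_j$ at steps $s$ and $s-1$. Put $j(p)=j$ and $u_p=2^s/w(T_j)$. Only finitely many pieces are needed, and for a deterministic $a^0$,
$$a_j=a_j^0+\sum_{j(p)=j}t_p,\qquad\sum_p\frac{\mathsf H(t_p)}{u_p}\lesssim W,\qquad\mathbb E\sum_i\beta_i\lesssim W,\quad\text{where }\beta_i=\sum_pu_pt_{p,i}^2.\tag{6}$$

For each piece $p$ and each *time* $s\ge0$, draw three Poisson counts $N_{p,s},N'_{p,s},N''_{p,s}$ with mean $\nu_{p,s}=\tau_s/u_p$. All counts are independent of each other and of $a$. The *sample* $Y_s$ consists of the counts at time $s$ and the values $t_p$ of the pieces that have a nonzero count at that time.

### 5.2 Removing the entropy of the samples

**Lemma 7.** *For every integer $J\ge1$, one can define a random variable $\omega$ jointly with $a$ and the samples so that, for every $s$, $(Y_0,\dots,Y_s)$ is a function of $(\omega,P_s)$, and*
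$$M\le\mathcal W(F\mid\omega)+CM/J+C2^{J/2}\sqrt{MW}.$$

*Proof.* By averaging, there is $c_1\in[1,J]$ such that the terms of (4) at the times $c_r=c_1+(r-1)J$, $r\ge1$, add up to $\lesssim M/J$. Put $c_0=0$ and
$$\Pi_r=P_{c_r},\quad B_r=(Y_s)_{c_r\le s<c_{r+1}},\quad X_r=\bar F_{c_{r+1}}-\bar F_{c_r},\quad\delta_r^2=\mathbb E(\operatorname{diam}\Pi_r)^2.$$
Since $\Pi_0$ is constant,
$$\sum_r\delta_r\sqrt{\mathsf H(\Pi_r)}\lesssim M/J,\qquad\sum_r\tau_{c_{r+1}}\delta_r^2\lesssim2^JM.\tag{7}$$

Generate $\Pi_0,B_0,\Pi_1,B_1,\dots$ in this order. Each variable is drawn from its conditional law given the earlier ones, as a function of them and of a fresh uniform variable. Then draw $a$ from its conditional law given the whole sequence. This reproduces the joint law of $a$ and the samples.

Let $\omega$ be the collection of uniform variables used for the $B_r$. By induction, $B_{\le r}$ is a function of $(\omega,\Pi_r)$, which proves the first claim. Moreover, the law of $\Pi_{r+1}$ given $(\omega,\Pi_r)$ is its law given $(\Pi_r,B_{\le r})$.

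Apply Lemma 2(b) conditionally on $(\omega,\Pi_r)$, with $Z=\Pi_{r+1}$, $X=X_r$ and $X'=F-\bar F_{c_{r+1}}$. After averaging,
$$\mathcal W(X_r\mid\Pi_r,B_{\le r})\le\mathcal W(F\mid\omega,\Pi_r)-\mathcal W(F\mid\omega,\Pi_{r+1})+\delta_{r+1}\sqrt{2\mathsf H(\Pi_{r+1})}.$$
With $I_r=\mathsf I(\Pi_{r+1};B_{\le r}\mid\Pi_r)$, Lemma 2(a) gives
$$\mathcal W(X_r)\le\mathcal W(X_r\mid\Pi_r,B_{\le r})+\delta_r\sqrt{2(\mathsf H(\Pi_r)+I_r)}.$$
Since $M\le\sum_r\mathcal W(X_r)$, summing yields
$$M\le\mathcal W(F\mid\omega)+CM/J+\sum_r\delta_r\sqrt{2I_r}.$$
By (7) and Cauchy–Schwarz, it remains to show that $\sum_rI_r/\tau_{c_{r+1}}\lesssim W$.

Define $\Phi_r=\sum_p\mathsf H(t_p\mid\Pi_r,B_{<r})/u_p$. This sequence is nonnegative and nonincreasing, and $\Phi_0\lesssim W$. Order the pieces, and let $B_q^{<p}$ be the part of $B_q$ that concerns the pieces before $p$. The event that $B_q$ reveals $t_p$ has probability at most $3\tau_{c_{q+1}}/u_p$ and is independent of $(a,B_{<q},B_q^{<p})$. For $q\le r$, the chain rule therefore gives
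$$\mathsf I(\Pi_{r+1};B_q\mid\Pi_r,B_{<q})\le\sum_p\frac{3\tau_{c_{q+1}}}{u_p}\,\mathsf I(\Pi_{r+1};t_p\mid\Pi_r,B_{<q},B_q^{<p})\le3\tau_{c_{q+1}}(\Phi_q-\Phi_{r+1}).$$
The last step holds because conditioning reduces entropy. Consequently,
$$\sum_r\frac{I_r}{\tau_{c_{r+1}}}\le3\sum_{q\le r}2^{q-r}(\Phi_q-\Phi_{r+1})\le3\Phi_0\sum_{n\ge0}(n+1)2^{-n}\lesssim W.\qquad\square$$

### 5.3 Linearization at one point

In this subsection we condition on $a$, but not on $\omega$, so the counts are independent Poisson variables. We fix a point $i$ and drop its index. Thus $a\in\mathcal I^k$, $t_p\in\mathbb R$ and $\beta=\sum_pu_pt_p^2$. Define
$$\xi_{p,s}=\frac{t_p}{\nu_{p,s}},\qquad\varepsilon_s=\sum_p\nu_{p,s}\xi_{p,s}^2=\frac\beta{\tau_s},\qquad\kappa_s=\sum_p|t_p|\min(1,|\xi_{p,s}|).$$
The sequence $\kappa_s$ is nonincreasing, and $\kappa_s\le\varepsilon_s$.

The vector $\hat a_s=a^0+\sum_pN_{p,s}\xi_{p,s}e_{j(p)}$ is an unbiased estimate of $a$. Define $\hat a_s'$ in the same way from $N'$, and let $D_{s,j}=[\partial_j\phi(\hat a_s')]_2$. All of these are functions of $Y_s$. Finally, put
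$$\Lambda_s(\lambda)=\min(1,\varepsilon_s^2/\lambda^4)+\sum_p\nu_{p,s}\min(1,\xi_{p,s}^4/\lambda^4).$$

**Lemma 8.** *The following hold for all $\lambda>0$.*

*(a) $\sum_s\tau_s\Lambda_s(\lambda)\lesssim\beta/\lambda^2$.*

*(b) The events $\sum_pN_{p,s}\xi_{p,s}^2>\lambda^2$ and $|\sum_p(N_{p,s}-\nu_{p,s})\xi_{p,s}|>\lambda$ have probability $\lesssim\Lambda_s(\lambda)$.*

*(c) $\mathbb E(D_{s,j}-\partial_j\phi(a))^2\lesssim\min(1,\kappa_s)$.*

*(d) The remainder $E_s=\phi(a)-\phi(\hat a_s)-\langle\nabla\phi(a),a-\hat a_s\rangle$ satisfies $\mathbb E\min(1,E_s^2)\lesssim\Lambda_s(1)$.*

*Proof.* (a) Each series increases and then decreases geometrically. The first peaks at $\tau_s\approx\beta/\lambda^2$. The one for piece $p$ peaks at $\tau_s\approx u_p|t_p|/\lambda$, with value $\lesssim u_pt_p^2/\lambda^2$.

(b) We omit the index $s$, and may assume $\varepsilon\le\lambda^2/2$. With probability at least $1-\Lambda(\lambda)$, all pieces with $|\xi_p|>\lambda$ have count zero. These pieces satisfy $\sum\nu_p|\xi_p|\le\varepsilon/\lambda\le\lambda/2$. Over the other pieces, both $\mathbb E(\sum N_p\xi_p^2)^2$ and $\mathbb E(\sum(N_p-\nu_p)\xi_p)^4$ are at most $3\varepsilon^2+\sum\nu_p\xi_p^4$. Apply Markov's inequality.

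(c), (d) We may assume $\kappa\le1$. The probability that some piece with $|\xi_p|>1$ has a nonzero count is at most $\min(\kappa,\Lambda(1))$. Outside this event $\hat a=z+Z$, where
$$z=a-\sum_{|\xi_p|>1}t_pe_{j(p)},\qquad Z=\sum_{|\xi_p|\le1}(N_p-\nu_p)\xi_pe_{j(p)}.$$
Here $\|z-a\|_1\le\kappa$. The coordinates of $Z$ are independent and centered, and $v:=\mathbb E\|Z\|^2\le\kappa$. We claim that
$$\mathbb E\big(\partial_j\phi(z+Z)-\partial_j\phi(z)\big)^2\lesssim v,\qquad\mathbb E\big(\phi(z+Z)-\phi(z)-\langle\nabla\phi(z),Z\rangle\big)^2\lesssim v^2+\sum_{|\xi_p|\le1}\nu_p\xi_p^4.\tag{8}$$

Under (M), we have $\phi(z+Z)=\sum_{A\subseteq[1,k]}\partial_A\phi(z)\prod_{j\in A}Z_j$, and the terms are orthogonal. Interpolation from the vertices of the cube gives
$$|\partial_A\phi(z)|\le2^{|A|}\prod_j(|z_j|+|1-z_j|)\le2^{|A|}e^2 .$$
So the terms of degree $n$ have total second moment at most $e^4(4v)^n/n!$. The same applies to $\partial_j\phi/2$, and (8) follows.

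Under (S), we may assume $v>0$. Adding the coordinates of $Z$ one at a time gives $|\mathbb E\phi(z'+Z)-\phi(z')|\le v/2$ for every $z'$. Consider the difference quotient $\psi=(\phi(\cdot+\sqrt ve_j)-\phi)/\sqrt v$. It is uniformly within $\sqrt v/2$ of $\partial_j\phi$, and $|\mathbb E\psi(z+Z)-\psi(z)|\le\sqrt v$. Its partial derivatives are bounded by one, so $\operatorname{Var}\psi(z+Z)\le v$ by (K5). This proves the first bound in (8). The variable in the second bound has mean at most $v/2$ in absolute value. Increasing $N_p$ by one changes it by at most
$$|\xi_p|\,|\partial_{j(p)}\phi(z+Z)-\partial_{j(p)}\phi(z)|+\xi_p^2/2 .$$
So the second bound follows from (K5) and the first.

In both cases the second partial derivatives of $\phi$ are $O(1)$ on the segment from $a$ to $z$. Hence
$$\|\nabla\phi(a)-\nabla\phi(z)\|_\infty\lesssim\kappa,\qquad|\phi(a)-\phi(z)-\langle\nabla\phi(a),a-z\rangle|\lesssim\kappa^2,$$
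and $\mathbb E\langle\nabla\phi(a)-\nabla\phi(z),Z\rangle^2\lesssim\kappa^3$. Together with (8), these bounds give (c) and (d). □

We next choose the times at which the gradient estimate is updated. For each *level* $n\ge0$, let $\theta_n=2^{-n}$ and $\eta_n=K\theta_n^{5/4}$, where $K\ge1$ will be fixed at the end. Implicit constants do not depend on $K$ or $J$. At level $n$ we use the following terms.

- Piece $p$ is *heavy* at time $s$ if $|\xi_{p,s}|>\theta_n$, and *light* otherwise.
- There is an *alarm* at time $s$ if $\sum_pN''_{p,s}\xi_{p,s}^2>\theta_n^2$.
- $S_n(s)$ is one plus the time of the last alarm up to time $s$, or $0$ if there is none. We put $S_n=S_n(\infty)$.
- Time $s$ is a *start* if $S_n(s)=s$. Thus $S_n$ is the final start.

An alarm at level $n-1$ is also an alarm at level $n$. At a start $s$ of level $n$, put
$$\Delta_s^n=D_s-D_{S_{n-1}(s)}\quad(n\ge1),\qquad\Delta_s^0=D_s .$$
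At other times put $\Delta_s^n=0$. Then $\Delta_s^n$ is a function of $Y_0,\dots,Y_s$. For the final start, write
$$\Delta^n=\Delta^n_{S_n},\qquad\mu^n=\sum_{p\text{ heavy at }S_n}|\Delta^n_{j(p)}t_p|,\qquad X_s^n=\langle\Delta^n,a-\hat a_s\rangle .$$
Note that $\Delta^n=D_{S_n}-D_{S_{n-1}}$ for $n\ge1$.

**Lemma 9.** *The following hold.*

*(a) $\sum_s\tau_s\mathbb P(S_n>s)\lesssim\beta/\theta_n^2$.*

*(b) $\mathbb E(\Delta_j^n)^2\lesssim\theta_n$ and $\mathbb E\mu^n\lesssim\theta_n^{3/2}$.*

*(c) $\mathbb E\sum_s\sum_{p\text{ light at }s}u_p(\Delta^n_{s,j(p)}t_p)^2\lesssim\theta_n^{1/2}\beta$.*

*(d) $\sum_s\tau_s\,\mathbb E\min\big(2,|\phi(a)-\phi(\hat a_s)-\sum_n[X_s^n]_{\eta_n}|\big)^2\lesssim\beta$.*

*Proof.* Write $\theta=\theta_n$, and let $\pi_s$ be the probability of an alarm at time $s$.

(a) Lemma 8(a,b) gives $\sum_s\tau_s\pi_s\lesssim\beta/\theta^2$, and $\mathbb P(S_n>s)\le\sum_{r\ge s}\pi_r$. In particular, $S_n$ is finite almost surely.

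(b) Let $\mathsf v_s=\sum_{p\text{ light}}\nu_{p,s}\xi_{p,s}^2$ and $\mathsf m_s=\sum_{p\text{ heavy}}|t_p|$, with $\mathsf m_\infty=0$. Then $\kappa_s\le\mathsf v_s+\mathsf m_s$ and $\mathsf m_s\le\varepsilon_s/\theta$. For $r\le s\le\infty$ we have
$$\mathbb P(\text{no alarm in }[r,s])\le e^{1-\Theta(r)/2},\qquad\Theta(r):=\frac{\mathsf v_r}{\theta^2}+\frac{\mathsf m_r-\mathsf m_s}\theta.\tag{9}$$
To see this, note that the absence of alarms has two consequences. First, the pieces light at $r$ satisfy $\sum N''_{p,r}\xi_{p,r}^2/\theta^2\le1$. By the exponential Markov inequality, this has probability at most $e^{1-\mathsf v_r/2\theta^2}$. Second, each piece that is heavy at $r$ and light at $s$ has count zero at the last time it is heavy, when its Poisson mean is at least $|t_p|/2\theta$. These events concern different pieces, so they are independent, and (9) follows.

Given $\lambda>0$, apply (9) to the largest $r\le s$ with $\Theta(r)>\lambda$, if there is one. This gives
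$$\mathbb P\big(S_n(s)\le s,\ \Theta(S_n(s))>\lambda\big)\le e^{1-\lambda/2}.$$
If instead $S_n(s)=s+1$, then $\kappa_{S_n(s)}\le\varepsilon_{s+1}$. Therefore
$$\mathbb E\kappa_{S_n}\lesssim\theta,\qquad\mathbb E\mathsf m_{S_n}^2\lesssim\theta^2,\qquad\mathbb E\kappa_{S_n(s)}\lesssim\theta+\varepsilon_{s+1}/\theta\quad(s\ge-1).\tag{10}$$

The alarms depend only on $N''$, and the $D_s$ only on $N'$. For $n\ge1$, Lemma 8(c) thus gives $\mathbb E[(\Delta_j^n)^2\mid N'']\lesssim\kappa_{S_{n-1}}$. Both claims follow from (10), the second through $\mathbb E\mu^n\lesssim\mathbb E[\mathsf m_{S_n}\sqrt{\kappa_{S_{n-1}}}]$. For $n=0$, use $|\Delta^0_j|\le2$. We also have $\mathbb E(D_{S_n,j}-\partial_j\phi(a))^2\lesssim\theta_n$, so $\sum_n\Delta^n=\nabla\phi(a)$ almost surely.

(c) The term $s=0$ vanishes if $n\ge1$, and is at most $4\beta$ if $n=0$. Let $s\ge1$. A start at $s$ means an alarm at $s-1$ and none at $s$. On this event, for $n\ge1$,
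$$\mathbb E[(\Delta_{s,j}^n)^2\mid N'']\lesssim\min(1,\kappa_{S_{n-1}(s-2)}),$$
and the right-hand side is independent of the counts at times $s-1$ and $s$. We have $\sum_{p\text{ light}}u_pt_p^2=\tau_s\mathsf v_s$, and $\mathsf v_s(1-\pi_s)\lesssim\theta^2$ by (9). So by (10), the $s$th term is
$$\lesssim\theta^2\tau_s\pi_{s-1}\min(1,\theta+\varepsilon_s/\theta).$$
This also holds for $n=0$, where $\theta=1$.

The times with $\varepsilon_s\le\theta^{3/2}$ contribute $\lesssim\theta^{5/2}\sum_s\tau_s\pi_{s-1}\lesssim\theta^{1/2}\beta$. The remaining times have $\tau_s<\beta\theta^{-3/2}$, so they also contribute $\lesssim\theta^{1/2}\beta$.

(d) Since $\phi(a)-\phi(\hat a_s)=E_s+\sum_nX_s^n$, the minimum in (d) is at most
$$\min(2,|E_s|)+\sum_n\min(2,|X_s^n|)\,1_{|X_s^n|>\theta_n^{5/4}}.$$
We use the norm $(\sum_s\tau_s\mathbb E(\cdot)^2)^{1/2}$. By Lemma 8(a,d), the first term has norm $\lesssim\sqrt\beta$.

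Parts (a) and (b) of Lemma 8 hold for arbitrary real $t_p$. Since $\Delta^n$ is independent of $N$, we may apply them conditionally to the numbers $\Delta^n_{j(p)}t_p$. With part (b) of the present lemma, this gives
$$\sum_s\tau_s\mathbb P(|X_s^n|>\lambda)\lesssim\theta_n\beta/\lambda^2 .$$
Integrating this tail bound from $\theta_n^{5/4}$ to $2$ shows that the $n$th term has norm $\lesssim\sqrt{(n+1)\theta_n\beta}$. These norms are summable. □

### 5.4 Completing the proof

We restore the index $i$. Choose $\bar s$ so large that $P_{\bar s}$ determines $F$ and $m/\tau_{\bar s}\le M$. Then choose $\bar n$ so large that
$$m\sum_{s\le\bar s}\tau_s\Big(\sum_{n>\bar n}\eta_n\Big)^2\le W.\tag{11}$$

We apply the lemmas of Section 4 conditionally on the variable $\omega$ of Lemma 7, so that all samples up to time $s$ are functions of $P_s$. The outcome consists of $a$ and the bits $1_{S_{i,n}\le\bar s}$ for $i\le m$ and $n\le\bar n$, and it takes finitely many values. Each resulting bound is then averaged over $\omega$, using Cauchy–Schwarz and the fact that conditioning reduces entropy. Only unconditional expectations remain, and Lemma 9 applies to those.

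*Light pieces.* For $s\le\bar s$, let
$$y^n_{p,i,s}=\Delta^n_{i,s,j(p)}t_{p,i}\,1_{p\text{ light at }s},\qquad O^n_{i,s}=\sum_py^n_{p,i,s}\Big(1-\frac{N_{p,s}}{\nu_{p,s}}\Big).$$
Given $\omega$, the variable $y^n_{p,i,s}$ is a function of $(P_s,t_p)$, and the subtracted sum is a function of $P_s$. Moreover, $\tau_s\mathbb E(O_{i,s}^n)^2=\mathbb E\sum_pu_p(y^n_{p,i,s})^2$. Lemma 3, Lemma 9(c), (4) and (6) give
$$\mathcal W(O^n\mid\omega)\lesssim\theta_n^{1/4}\big(W+\sqrt{MW}\big).\tag{12}$$

*Heavy pieces.* Use the indices $v=(i,r,P)$, where $r\le\bar s$ and $P$ is a value of $P_r$ that is possible given $\omega$. Let
$$\chi_v=1_{S_{i,n}=r,\ P_r=P},\qquad y_{p,v}=\Delta^n_{i,r,j(p)}t_{p,i}\,1_{p\text{ heavy at }r},$$
where $\Delta^n_{i,r}$ is evaluated at $(\omega,P)$. Let $U^n$ be the vector of Lemma 4 with $\eta=\eta_n$.

To bound $\mathcal W(\chi\mid\omega)$, put $\chi_v^{(s)}=1_{S_{i,n}(s)=r\le s,\ P_r=P}$ for $s\le\bar s$, and $\chi^{(\bar s+1)}=\chi$. Given $\omega$, the vector $\chi^{(s)}$ is a function of $P_s$ for $s\le\bar s$, and $\chi$ is a function of $P_{\bar s}$ and $m$ bits. Also,
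$$\|\chi^{(s+1)}-\chi^{(s)}\|^2\le2\,|\{i:S_{i,n}>s\}|.$$
Lemma 2(a), Lemma 9(a), (4) and (6) give $\mathcal W(\chi\mid\omega)\lesssim\sqrt{MW}/\theta_n$. By Lemma 9(b), $\mathbb E\sum_{p,v}u_p\chi_vy_{p,v}^2\lesssim\theta_nW$. Lemma 4 then yields
$$\mathcal W(U^n\mid\omega)\lesssim K\theta_n^{1/4}\sqrt{MW}+\theta_n^{1/2}W.\tag{13}$$

Let $V$ be the concatenation of the vectors $(n+1)O^n$ and $(n+1)U^n$ for $n\le\bar n$. By (12) and (13),
$$\mathcal W(V\mid\omega)\lesssim W+K\sqrt{MW}.\tag{14}$$

*Reconstruction.* We now define the maps $\Gamma_s(P_s,V)$ for Lemma 5. Fix $i$ and $n\le\bar n$. If there is an alarm of level $n$ at time $s$, set $\hat X^n=0$ and $\zeta_n=1$. Otherwise $r=S_{i,n}(s)$ is a start. With $v=(i,r,P_r)$ and $L_v=\sum_py_{p,v}$, we then have
$$\langle\Delta^n_{i,r},a_{\cdot,i}-\hat a_{i,s}\rangle=\gamma+O^n_{i,r}+L_v,$$
where $\gamma$ is a function of $(\omega,P_s)$. Write $U^n_v=(z_1,z_2)$ and set
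$$\hat X^n=\Big[\gamma+O^n_{i,r}+\frac{\eta_n[z_2]_{\eta_n}}{\max(z_1,\eta_n/4)}\Big]_{\eta_n},\qquad\zeta_n=\min\big(1,(4-12z_1/\eta_n)_+\big).$$

If $\zeta_n<1$, then $z_1>\eta_n/4$. In that case $r$ is the final start, and the fraction equals $L_v$, because $|z_2|\le\mu_ve^{-\mu_v/\eta_n}\le\eta_n$. Hence $\hat X^n=[X^n_{i,s}]_{\eta_n}$. In all cases, therefore,
$$|\hat X^n-[X^n_{i,s}]_{\eta_n}|\le2\eta_n\zeta_n .$$
So the interval with center $\phi_i(\hat a_{i,s})+\sum_{n\le\bar n}\hat X^n$ and radius $\rho=2\sum_{n\le\bar n}\eta_n\zeta_n$ contains
$$\widetilde F_{i,s}:=\phi_i(\hat a_{i,s})+\sum_{n\le\bar n}[X^n_{i,s}]_{\eta_n}.$$
Define the $i$th coordinate of $\Gamma_s$ by projecting $\bar F_{s,i}$ onto this interval, and then onto $[-1,1]$.

Both $\hat X^n$ and $\eta_n\zeta_n$ are $C$-Lipschitz functions of $(O^n_{i,r},z_1,z_2)$, and different pairs $(i,n)$ use different coordinates of $V$. Since $\sum_n(n+1)^{-2}<\infty$, the map $\Gamma_s$ is $C$-Lipschitz in $V$.

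*The error.* Comparing the projections of $F_i$ and $\bar F_{s,i}$ onto the interval gives
$$|F_i-\Gamma_{s,i}|\le\min(2,|F_i-\widetilde F_{i,s}|)+\min(2\rho,|F_i-\bar F_{s,i}|).$$
Let $\mathcal B_i$ be the event that $\mu_i^n>\eta_n$ for some $n$. By Lemma 9(b) and Markov's inequality, $\mathbb P(\mathcal B_i\mid a)\lesssim1/K$. Outside $\mathcal B_i$, the condition $S_{i,n}\le s$ implies $z_1\ge\eta_n/e$, and hence $\zeta_n=0$. Thus
$$|F_i-\Gamma_{s,i}|\le\min(2,|F_i-\widetilde F_{i,s}|)+4\sum_n\eta_n1_{S_{i,n}>s}+1_{\mathcal B_i}|F_i-\bar F_{s,i}|.$$

For the first term we use Lemma 9(d) and (11). For the second we use Lemma 9(a), Minkowski's inequality and $\sum_n\eta_n/\theta_n\lesssim K$. For the third we use (4) and the fact that $F$ and $\bar F_s$ are functions of $a$. Together they give
$$\sum_{s<\bar s}\tau_s\,\mathbb E\|F-\Gamma_s\|^2\lesssim K^2W+M/K.$$
Lemma 5, with (4) and (14), now yields
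$$\mathcal W(F\mid\omega)\lesssim W+K\sqrt{MW}+M/\sqrt K .$$
Substituting into Lemma 7, we obtain
$$M\le C\Big(\frac1J+\frac1{\sqrt K}\Big)M+CW+C\big(K+2^{J/2}\big)\sqrt{MW}.$$
Choose universal constants $J$ and $K$ so that the first term is at most $M/2$. Since $M$ is finite, it follows that $M\lesssim W$. This proves (5), and with it Theorem 1. □

## 6 Conclusion

We showed that making the questions of a deep cascade soft, and sharing them among any number of nodes, costs only a universal constant over the sum of the Rademacher complexities of the families used. The underlying inequality applies to all bounded multilinear functions on the cube and all bounded functions with entrywise bounded Hessian, and it fails at every lower order of smoothness. By (5), it holds for Gaussian complexities as well.

The constant produced by our proof is large, so for binary-valued questions the explicit bounds of [3] remain more useful numerically. We do not know the best constant in the multilinear case, nor whether it equals one for functions with values in $[0,1]$.
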